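# The Optimal Trade-Off Between Budget and Regret in Bandit Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online maximization of monotone submodular functions. The learner pulls $B$ of $N$ arms per round, sees only the value of the pulled set, and competes with the *exact* value of the best $k$ arms in hindsight. We determine the budget $B$ needed for regret $R$ over $T$ rounds. It is an explicit integral, attained by a polynomial-time algorithm and matched by a lower bound for all algorithms. For each fixed $k$, we obtain the minimax regret up to a factor polylogarithmic in $N$, for all $T\ge N$ and $k\le B\le N/16$.

The budget does not have to grow with the horizon. Regret close to $\sqrt{NT}$ becomes possible at all horizons at a sharp threshold of about $\frac{k^2}{2}\ln N$ arms. Once $B\ge 8k\min\{\ln T,k\ln N\}$, the minimax regret is $\Theta(\min\{T,k\sqrt{NT/B}\})$ with universal constants. Finally, with semi-bandit feedback and fixed $k\ge2$, a budget of order $k^2\ln N$ is necessary and sufficient for regret that is linear in $N$ and independent of $T$.

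## 1 Introduction

Online submodular function maximization models repeated decisions with diminishing returns [Streeter and Golovin, 2008]. There is a set $\mathcal A$ of $N$ arms, and a *job* is a monotone submodular set function $f:2^{\mathcal A}\to[0,1]$. An adversary fixes jobs $f_1,\dots,f_T$ before play begins. In round $t$ the learner pulls a set $S_t$ of at most $B$ arms and earns $f_t(S_t)$. With *full feedback* it then sees $f_t$. With *semi-bandit feedback* it sees $f_t$ on all subsets of $S_t$. With *bandit feedback* it sees only the number $f_t(S_t)$.

Our subject is bandit feedback, which arises whenever only a joint outcome is recorded:

1. **Advertising** [Pasteris et al., 2024]. A campaign reaches a user through $B$ channels and learns whether a sale followed, but not which channel caused it.
2. **Algorithm portfolios.** A service runs $B$ cooperating heuristics on an instance and reports only the quality of the combined answer.

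Falck and Orton [2022] proposed holding the benchmark fixed and treating $B$ as a resource with which to buy lower regret. Formally, let $\mathrm{OPT}(k)=\max_{|K|\le k}\sum_t f_t(K)$, and define the minimax regret under bandit feedback by

$$R_T^*=\inf_{\mathbf{ALG}}\ \sup_{f_1,\dots,f_T}\ \mathbb E\Big[\mathrm{OPT}(k)-\sum_{t=1}^T f_t(S_t)\Big].$$

There is no approximation factor in this definition. We assume throughout that $2\le N\le T$ and $1\le k\le B\le N$.

When $B=k$, treating each $k$-set as an arm gives regret $O(\sqrt{N^kT})$. When $B=N$, the regret is at most zero. How much budget does a given regret require between these extremes?

### 1.1 Contributions

**Theoretical results.** For $1\le j<k$ put

$$\lambda_j=\frac{k-j}{k-j+1},\qquad c_j=\frac1{\ln(1/\lambda_j)}\in\Big(k-j,\ k-j+\tfrac12\Big).$$

Set $c_j=0$ for $j\ge k$ and $c_j=\infty$ for $j\le0$, so that $c_j$ is nonincreasing in $j$. For real $n\ge2$ and $0<R\le T$, define

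$$\boxed{\ \mathcal B_n(R)=\int_{R^2/T}^{R}c_{\lfloor\log_n y\rfloor}\,\frac{dy}{y}.\ }$$

Our main result (Theorems 5 and 6) is that this integral is the price of regret $R$:

$$\begin{aligned}B\ \ge\ \mathcal B_N(R)+\min\{k,\log_NT\}^2\quad&\Longrightarrow\quad R_T^*\le72k^5\ln(N)\,R,\\ B\ <\ \mathcal B_{N/(kB)}(R)\quad&\Longrightarrow\quad R_T^*\ge R/128.\end{aligned}$$

The two theorems give the following picture.

- **The whole curve.** For fixed $k$ we obtain $R_T^*$ up to a factor polylogarithmic in $N$ (Corollary 8). For example, when $k=2$ and $B=O(\ln N)$,
$$R_T^*=\widetilde\Theta\Big(\sqrt{NT}+\min\big\{2^{-B}T,\ N\sqrt{2^{-B}T}\big\}\Big).$$
- **A budget that is independent of the horizon.** Let $b_k=\sum_{j=1}^{k-1}c_j$, which lies between $k(k-1)/2$ and $k^2/2$. For $2\le k=N^{o(1)}$, regret $N^{o(1)}\sqrt{NT}$ at all horizons has the sharp budget threshold $(1+o(1))\,b_k\ln N$ (Corollary 9).
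- **The rate for larger budgets.** If $8k\min\{\ln T,k\ln N\}\le B\le N/16$, then $R_T^*=\Theta(\min\{T,k\sqrt{NT/B}\})$, with universal constants.

Section 5 shows that $k^2\ln N$ is also the right order of budget under semi-bandit feedback, where it buys regret $O(kN)$.

**Techniques.** The following heuristic explains the integral. Suppose the arms chosen so far leave a gap of $y/R$ per round to the benchmark. Searching for a useful $j$-tuple of arms takes about $N^j(R/y)^2$ rounds, each costing $y/R$. The search is therefore affordable when $N^j\le y$. A learner that can search $j$-tuples can multiply its gap by $\lambda_j$ with each further arm. It has to bring the gap from $1$ down to $R/T$, and counting the arms this takes gives $\mathcal B_N(R)$.

The upper bound implements this with a cascade of learners. Those that search long tuples are trained rarely, and cheaper learners downstream shrink their errors. The lower bound uses a family of submodular functions in which the number of optimal arms that a set can hide depends on its size.

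### 1.2 Relation to prior work

With full feedback, Falck and Orton [2022] obtain regret $O(k\ln T\ln N)$ against $\mathrm{OPT}(k)$ from a budget of about $k\ln^2T$. They also describe a semi-bandit version, and they leave matching lower bounds open. The single-arm benchmark, with reward equal to the maximum over pulled arms, is now well understood. Bhaskara et al. [2023] show that two arms give regret $O(\ln N)$ with full feedback, and Guan [2026] determines the minimax regret under several kinds of partial feedback.

For general jobs and bandit feedback, Streeter and Golovin [2008] give regret of order $T^{2/3}$ against $(1-1/e)\mathrm{OPT}(k)$. Running their greedy procedure for $k\ln T$ steps removes the approximation factor but keeps the exponent $2/3$. Later adversarial work also studies $(1-1/e)$-regret without extra budget [Niazadeh et al., 2021; Wan et al., 2023; Wan and Zhang, 2026; Nikolaou and Terzi, 2026]. Such guarantees allow linear regret against $\mathrm{OPT}(k)$. In the stochastic case with $B=k$, Tajdini et al. [2024] give nearly tight bounds against a greedy benchmark, ranging from $N^{1/3}T^{2/3}$ to $\sqrt{\binom NkT}$.

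The closest result is that of Pasteris et al. [2024]. For the subclass of *sum-max* functions they earn $(1-(1-1/k)^B)\mathrm{OPT}(k)-\widetilde O(\sqrt{BNT})$, using a concavity property that general jobs lack. We know of no earlier characterization of the trade-off for general jobs and $k\ge2$.

Several of our ingredients are borrowed:

- Independent sampling with a count-based estimator is from Pasteris et al. [2024].
- Geometric weighting of set sizes is the idea behind the non-oblivious potentials of Filmus and Ward [2014] and Zhang et al. [2022].
- Training a greedy stage by playing only a prefix is from Streeter and Golovin [2008].
- Partial enumeration, the rates $\lambda_j$, and hard functions with one fixed hiding threshold go back to Nemhauser and Wolsey [1978].
- The square-root regularizer is from Audibert and Bubeck [2009], and our change-of-measure arguments follow Auer et al. [2002].

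## 2 Anchored Sampling

We first build one stage of the cascade, which we call a *box*. A box of level $j$ guesses $j-1$ arms of the optimal set, called the *anchor*, and adds a random number of independently drawn arms. It learns a single distribution $x$ on pairs $(A,a)\in\mathcal A^{j-1}\times\mathcal A$. Write $P(A)=\sum_ax(A,a)$ and $p_A(a)=x(A,a)/P(A)$. When we take unions, a tuple stands for its set of entries.

Given $1\le j\le k$, an integer $L\ge1$ and $0<\gamma\le\frac12$, define

$$r=k-j+1,\qquad \rho=\frac{r-1}{r-\gamma},\qquad w_m=w_L\,\rho^{L-m},\qquad \pi_m=\begin{cases}\gamma w_m&1\le m<L,\\ r\,w_L&m=L.\end{cases}$$

Here $w_L$ is chosen so that $\sum_m\pi_m=1$, and $0^0=1$. Put $\kappa_m=r/\gamma$ for $m<L$ and $\kappa_L=1$, so that $\pi_m\kappa_m=rw_m$. Let $D(z,x)=\sum_i(\sqrt{z_i}-\sqrt{x_i})^2/\sqrt{x_i}$ be the Bregman divergence of $-2\sum_i\sqrt{x_i}$.

> **Algorithm 1: AS$(j,L,\gamma,H)$**
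>
> The parameter $H>0$ is a nominal horizon. If $H<N^j$, always output $\emptyset$. Otherwise start from the uniform $x$ and set $\eta=1/(\sigma\sqrt H)$, with $\sigma=2k/\gamma$ by default. In each round:
>
> 1. Draw $A'\sim P$ and $m\sim\pi$ independently, then draw $a_1,\dots,a_m$ independently from $p_{A'}$. Let $n_a$ be the number of draws equal to $a$.
> 2. Output $S=A'\cup\{a_1,\dots,a_m\}$ and observe $Y=f(S)$.
> 3. For every pair $(A,a)$, set
> $$\hat\ell(A,a)=(1-Y)\frac{\mathbb 1[A=A']}{P(A)}\Big(\mathbb 1[j>1]+\kappa_m\Big(\frac{n_a}{m\,p_A(a)}-1\Big)\Big).$$
> 4. Put $\tilde x=x/(1+\eta\sqrt x\,\hat\ell)^2$ coordinatewise. Replace $x$ by the minimizer of $D(\cdot,\tilde x)$ over the set $\Delta_H$ of distributions with $P(A)\ge1/H$ for all $A$.

The box uses at most $L+j-1$ arms per round.

**Theorem 1.** *For any fixed jobs $f_1,\dots,f_n$ and any $k$-set $K$, **AS** satisfies*

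$$\mathbb E\sum_{t=1}^n\Big[(1-\rho^L)f_t(K)+\rho^Lf_t(\emptyset)-f_t(S_t)\Big]\le\frac{6k}\gamma\sqrt{N^jH}\,\Big(1+\frac nH\Big).$$

*If $j=1$, $\gamma=\frac12$, $L\le N\le H$ and $\rho^{L/2}\le1/L$, then the choice $\sigma=4k/\sqrt L$ improves the right side to $8k\sqrt{NH/L}\,(1+n/H)$.*

The proof reduces the problem to linear online learning. Fix $x$ and a job $f$. With $a_1,a_2,\dots$ drawn independently from $p_A$, let

$$g_A(m)=\mathbb Ef(A\cup\{a_1,\dots,a_m\}),\qquad h_A(m,a)=\mathbb Ef(A\cup\{a_1,\dots,a_{m-1},a\}),$$

$$G(A,a)=\sum_{m=1}^L\pi_m\,g_A(m)+r\sum_{m=1}^Lw_m\big(h_A(m,a)-g_A(m)\big).$$

Fix a tuple $A^*$ of $j-1$ distinct elements of $K$. Let $x^*$ be uniform on the $r$ pairs $(A^*,a)$ with $a\in K\setminus A^*$.

**Lemma 2.** *We have $\langle x,G\rangle=\mathbb Ef(S)$ and $\langle x^*,G\rangle\ge(1-\rho^L)f(K)+\rho^Lf(\emptyset)$.*

It is therefore enough to have low regret against $x^*$ for the linear rewards $G$. The next lemma shows that one observation gives a suitable estimate of them.

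**Lemma 3.** *The vector $\mathbb E\hat\ell+G$ has equal coordinates, and*

$$\mathbb E\,\hat\ell(A,a)^2\le\frac{\sigma_0^2}{x(A,a)},\qquad\text{where}\quad\sigma_0^2=\mathbb 1[j>1]+\frac{r^2}\gamma\sum_{m=1}^L\frac{w_m}m.$$

**Comments on parameters.** The box has no separate exploration rounds. Short sets are played with geometrically small probability, and their cost is already included in Lemma 2. As $\gamma\to0$, the factor $\rho$ tends to $\lambda_j$ when $j<k$. For $j=k$ it is zero.

## 3 Regret bounds for a cascade of boxes

Higher levels close the gap with fewer arms, but their learning error grows like $\sqrt{N^j}$. We therefore place them first, so that lower levels shrink this error along with the rest of the gap.

Choose integers $L_1,\dots,L_k\ge0$, not all zero, and $0<\gamma\le\frac12$. Define

$$I=\{j:L_j\ge1\},\qquad \rho_j=\frac{k-j}{k-j+1-\gamma},\qquad\delta_j=\prod_{i<j}\rho_i^{L_i},\qquad q_j=\frac{\delta_j}{\sum_{i\in I}\delta_i}\quad(j\in I).$$

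> **Algorithm 2: Cascade$(L_1,\dots,L_k,\gamma)$**
>
> For each $j\in I$, let box $j$ be **AS**$(j,L_j,\gamma,q_jT)$. In round $t$:
>
> 1. Draw a fresh output from every box. Let $U_t^j$ be the union of the outputs of the boxes $i\ge j$.
> 2. Independently draw $J_t\sim q$ and pull $S_t=U_t^{J_t}$.
> 3. Give $Y=f_t(S_t)$ to box $J_t$. All other boxes keep their state.

**Proposition 4.** ***Cascade** uses at most $\sum_{j\in I}(L_j+j-1)$ arms per round. Its expected regret is at most*

$$k\,\delta_{k+1}T+\sum_{j\in I}jE_j,\qquad\text{where}\quad E_j=\frac{12k}\gamma\sqrt{N^j\delta_jT}.$$

*If box 1 meets the conditions of the second part of Theorem 1 with $H=T$, and is run with those parameters, then we may take $E_1=16k\sqrt{NT/L_1}$.*

Box $j$ thus pays for learning only on a horizon of $\delta_jT$. Choosing the lengths $L_j$ to balance the terms gives our upper bounds.

**Theorem 5.**

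*(a) If $0<R<T$ and $B\ge\mathcal B_N(R)+\min\{k,\log_NT\}^2$, then $R_T^*\le72k^5\ln(N)\,R$.*

*(b) If $B\ge8k\min\{\ln T,k\ln N\}$, then $R_T^*\le47k\sqrt{NT/B}$.*

**Running time.** A box stores a distribution only if $N^j\le T$. Each round therefore needs sampling and one convex projection in dimension at most $T$. The total time is polynomial in $N$ and $T$, with an exponent that does not depend on $k$.

## 4 Lower bounds

The following bounds hold for all algorithms, whatever their running time.

**Theorem 6.**

*(a) Suppose $M=N/(kB)\ge2$. If $0<R<T$ and $B<\mathcal B_M(R)$, then $R_T^*\ge R/128$.*

*(b) If $B\le N/16$, then $R_T^*\ge\frac1{128}\min\{T,k\sqrt{NT/B}\}$.*

For (a), a single instance has to force the learner to pay for every level. Small sets leave a large gap, so they must hide many optimal arms. Large sets leave a small gap, which noise helps to conceal, so they can hide fewer. This lets their gap decay more slowly. The next lemma realizes any such profile.

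**Lemma 7.** *Let $\phi:\{0,1,2,\dots\}\to(0,1]$ be nonincreasing and log-convex, and let $|K|=k$. Define $\Phi(k,v)=0$ and*

$$\Phi(u,v)=(k-u)\min_{0\le i\le u}\frac{\phi(v+i)}{k-i}\quad(0\le u<k),\qquad g_K(S)=1-\Phi\big(|S\cap K|,|S\setminus K|\big).$$

*Then $g_K$ is a job, $g_K(K)=1$, and $g_K(S)\ge1-\phi(|S|)$. Equality holds if $S\cap K=\emptyset$. It also holds if $s=|S|\ge1$ and some $1\le j<k$ satisfies both $|S\cap K|\le j$ and $\phi(s)/\phi(s-1)\le\lambda_j$.*

We now combine the upper and lower bounds. Let $R_B$ be the least $R\in[\sqrt{NT},T]$ with $\mathcal B_N(R)\le B$.

**Corollary 8.** *If $B\le N/(2k)$, then*

$$\frac{R_B}{128(kB)^k}\le R_T^*\le72k^5e^{k^2}\ln(N)\,R_B.$$

For fixed $k$ and $B\le8k^2\ln N$, the two sides differ by a factor polylogarithmic in $N$ and independent of $T$. Larger budgets, up to $N/16$, are covered within a constant factor by Theorems 5(b) and 6(b).

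**Corollary 9.** *If $B\ge b_k\ln N+k^2$, then $R_T^*\le72k^5\ln(N)\sqrt{NT}$ for every $T\ge N$. Conversely, fix $0<\varepsilon<1$ and let $N\to\infty$ with $2\le k=N^{o(1)}$. If $B\le(1-\varepsilon)b_k\ln N$, then for large $N$ and every $T\ge N^{2k}$,*

$$R_T^*\ge\tfrac1{128}N^{\varepsilon/4}\sqrt{NT}.$$

## 5 Connections to semi-bandit feedback

With semi-bandit feedback, every stage can be trained in every round. Following the plug-in approach of Falck and Orton [2022], we fill each stage with a learner that pulls more than one arm. We use this result of Guan [2026, Section 5].

> For $d\ge2$ arms and any fixed array of rewards in $[0,1]$, there is an algorithm that pulls at most two arms per round, observes their rewards and earns the larger, with expected regret at most $32d$ against the best single arm at every horizon.

Applying it to tuples of decreasing length removes $T$ from both the budget and the regret.

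**Proposition 10.** *Under semi-bandit feedback:*

*(a) A budget $B\ge2k^2\ln(2N)+k(k+1)$ suffices for expected regret at most $64kN$ at every horizon.*

*(b) If $M=N/(kB)\ge2$ and $1\le j<k$, every algorithm has worst-case expected regret at least $\frac12\lambda_j^B\min\{T,\lfloor M^{j+1}/2\rfloor\}$.*

**Comment on the bound.** Fix $k\ge2$ and take $j=\lfloor k/2\rfloor$ in (b). Regret $N^{1+o(1)}$ at all horizons then requires $B\ge(jc_j-o(1))\ln N$, and $jc_j\ge\lfloor k^2/4\rfloor$. So the budget in (a) is optimal up to a universal constant.

## 6 Conclusion

Under bandit feedback, the budget needed for a given regret against the best $k$ arms is described by the integral $\mathcal B_N$. For $R\ge\sqrt{NT}$ it is about $k\ln(T/R)$ while $\log_NT$ is small compared with $k$, and it never exceeds $\frac{k^2}2\ln N$.

Three questions remain open. (a) **Large benchmarks:** Theorems 5(a) and 6(a) use the bases $N$ and $N/(kB)$, which are no longer equivalent when $k$ is a power of $N$. What is the exact curve there? (b) **Richer feedback:** what is the leading constant of the semi-bandit threshold? (c) **Restricted jobs:** our lower bounds use general submodular functions. Does a smaller budget suffice when each job is a maximum of arm rewards?

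## Appendix A. Section 2: Anchored Sampling

**Proof of Lemma 2.** Since $\sum_ap_A(a)h_A(m,a)=g_A(m)$, we have

$$\langle x,G\rangle=\sum_AP(A)\sum_m\pi_mg_A(m)=\mathbb Ef(S).$$

For the second claim, put $w_{L+1}=0$. For $m<L$ we have $(r-1)w_{m+1}=(r-\gamma)w_m$, so

$$\pi_m=rw_m-(r-1)w_{m+1}\qquad(1\le m\le L).\tag{1}$$

Summing gives $\sum_mw_m=1-\theta$, where $\theta=(r-1)w_1$. As $w_L\le1/r$ and $(r-1)/r\le\rho$, we have $0\le\theta\le\rho^L$.

For any set $Z\supseteq A^*$, monotonicity and submodularity give

$$f(K)\le f(Z)+\sum_{a\in K\setminus A^*}\big(f(Z\cup\{a\})-f(Z)\big).$$

Take $Z=A^*\cup\{a_1,\dots,a_{m-1}\}$ and average. Dropping the subscript $A^*$, we get

$$\sum_{a\in K\setminus A^*}h(m,a)\ge f(K)+(r-1)g(m-1).$$

Hence

$$\langle x^*,G\rangle\ge\sum_m\pi_mg(m)+\sum_mw_m\big(f(K)+(r-1)g(m-1)-rg(m)\big)=(1-\theta)f(K)+\theta g(0),$$

because (1) cancels every $g(m)$ with $m\ge1$. The claim follows from $g(0)\ge f(\emptyset)$, $f(K)\ge f(\emptyset)$ and $\theta\le\rho^L$. ∎

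**Proof of Lemma 3.** Condition on $A'=A$ and on $m$. The draws are exchangeable, so

$$\mathbb E[(1-Y)n_a]=m\,p_A(a)\big(1-h_A(m,a)\big).$$

Removing the conditioning and using $\pi_m\kappa_m=rw_m$ gives

$$\mathbb E\hat\ell(A,a)=\mathbb 1[j>1]\Big(1-\sum_m\pi_mg_A(m)\Big)+r\sum_mw_m\big(g_A(m)-h_A(m,a)\big).$$

For $j>1$ this is $1-G(A,a)$. For $j=1$ there is only one anchor, so it is $-G(A,a)$ plus a constant.

For the second moment, bound $(1-Y)^2$ by $1$. Given $A'=A$ and $m$, the variable $n_a/(mp_A(a))-1$ has mean zero and variance at most $1/(mp_A(a))$. Therefore

$$\mathbb E\hat\ell(A,a)^2\le\frac1{P(A)}\Big(\mathbb 1[j>1]+\sum_m\frac{\pi_m\kappa_m^2}{m\,p_A(a)}\Big)\le\frac{\sigma_0^2}{x(A,a)},$$

where we used $\pi_m\kappa_m^2\le r^2w_m/\gamma$. ∎

**Proof of Theorem 1.** Let $d=N^j$. If $H<d$, the left side is at most $n\le\sqrt{dH}\,n/H$. So assume $H\ge d$, in which case the uniform distribution $x_1$ lies in $\Delta_H$.

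*Parameters.* Write $z=\eta\sqrt x\,\hat\ell$. We check that $z\ge-\frac12$ and $\sigma_0\le\sigma$ in both settings. Since $x(A,a)\le P(A)$,

$$z(A,a)\ge-\frac{\eta k}{\gamma\sqrt{P(A)}}.$$

With $\sigma=2k/\gamma$ and $P(A)\ge1/H$, this is at least $-\frac12$. Also $\sigma_0^2\le1+k^2/\gamma\le\sigma^2$.

In the second setting $P(A)=1$, so $z\ge-\frac12\sqrt{L/H}\ge-\frac12$. Here $w_L\le1/k$ and $1/(1-\rho)=2k-1$. Splitting the sum at $L/2$ gives

$$\sum_m\frac{w_m}m\le\frac2L+\frac{w_L\rho^{L/2}}{1-\rho}\le\frac4L,$$

and so $\sigma_0^2\le8k^2/L\le\sigma^2$.

*Mirror descent.* For $u\in\Delta_H$, direct substitution gives

$$D(u,\tilde x)-D(u,x)=\sum_i\Big(\frac{u_iz_i}{\sqrt{x_i}}-\sqrt{x_i}z_i+\frac{\sqrt{x_i}z_i^2}{1+z_i}\Big)\le\eta\langle u-x,\hat\ell\rangle+2\eta^2\sum_ix_i^{3/2}\hat\ell_i^2.$$

Bregman projection onto the convex set $\Delta_H$ does not increase $D(u,\cdot)$. It also keeps all coordinates positive, since the square root has infinite slope at zero.

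By Lemma 3, the conditional expectation of the right side is at most $-\eta\langle u-x,G\rangle+2\eta^2\sigma^2\sqrt d$. Summing over rounds and using $D(u,x_1)\le2\sqrt d$,

$$\mathbb E\sum_{t=1}^n\langle u-x_t,G_t\rangle\le\frac{2\sqrt d}\eta+2\eta\sigma^2\sqrt d\,n=2\sigma\sqrt{dH}\Big(1+\frac nH\Big).\tag{2}$$

*Comparator.* If $j=1$, then $x^*\in\Delta_H$, and (2) with Lemma 2 proves both bounds.

If $j>1$, take $u=(1-\xi)x^*+\xi x_1\in\Delta_H$ with $\xi=N^{j-1}/H$. The coordinates of $G_t$ lie in $[-r,r+1]$, so replacing $u$ by $x^*$ adds at most $3k\xi n\le3k\sqrt{dH}\,n/H$ to (2). Since $4k/\gamma+3k\le6k/\gamma$, Lemma 2 finishes the proof. ∎

## Appendix B. Section 3: Regret bounds for a cascade of boxes

**Proof of Proposition 4.** The budget bound is immediate. Let $K$ be a $k$-set attaining $\mathrm{OPT}(k)$, put $U_t^{k+1}=\emptyset$, and define

$$\Gamma_j=\mathbb E\sum_{t=1}^T\big(f_t(K)-f_t(U_t^j)\big).$$

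In particular $\Gamma_{k+1}\le T$. The index $J_t$ is independent of the outputs drawn in round $t$, so the expected regret equals $\sum_{j\in I}q_j\Gamma_j$.

Fix $j\in I$. Condition on all of $J_1,\dots,J_T$ and on the randomness of the boxes above $j$. The feedback of those boxes never involves box $j$ or a lower box, so the sets $U_t^{j+1}$ are now fixed. On the rounds with $J_t=j$, box $j$ therefore plays against the fixed jobs $f_t'(S)=f_t(U_t^{j+1}\cup S)$.

These jobs satisfy $f_t'(K)\ge f_t(K)$ and $f'_t(\emptyset)=f_t(U_t^{j+1})$. The expected number of such rounds is $q_jT$. Apply Theorem 1, remove the conditioning, and use the independence of $J_t$ again. This gives

$$q_j\big(\Gamma_j-\rho_j^{L_j}\Gamma_{j+1}\big)\le\frac{12k}\gamma\sqrt{N^jq_jT}.$$

Let $Z=\sum_{i\in I}\delta_i$. The least $i\in I$ has $\delta_i=1$, so $Z\ge1$ and the right side is at most $E_j$. With the alternative parameters for box 1, the same argument gives $16k\sqrt{NT/L_1}$.

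Set $X_j=\delta_j\Gamma_j/Z$. We have shown that $X_j\le X_{j+1}+E_j$ for $j\in I$. For $j\notin I$ we have $X_j=X_{j+1}$. Hence

$$X_j\le\delta_{k+1}T+\sum_{i\in I,\ i\ge j}E_i.$$

The expected regret is $\sum_{j\in I}X_j$, and the bound follows. ∎

**Proof of Theorem 5(a).** Since $\mathcal B_N(R)$ is finite, $R^2/T\ge N$. For $j<k$, let $\Lambda_j$ be the $dy/y$-measure of $[R^2/T,R)\cap[N^j,N^{j+1})$. Let $\Lambda_k$ be that of $[R^2/T,R)\cap[N^k,\infty)$. Then

$$\sum_{j\le k}\Lambda_j=\ln(T/R),\qquad\sum_{j<k}c_j\Lambda_j=\mathcal B_N(R)\le b_k\ln N.$$

Take $L_j=\lceil c_j\Lambda_j\rceil$ for $j<k$, and $L_k=\mathbb 1[\Lambda_k>0]$. Every $j\in I$ has $N^j<R<T$. The budget used is thus at most

$$\mathcal B_N(R)+\sum_{j\in I}j\le\mathcal B_N(R)+\min\{k,\log_NT\}^2\le B.$$

Let $L=\sum_jL_j\le b_k\ln N+k\le2k^2\ln N$, and take $\gamma=1/(2L)$. For $j<k$ we have $\rho_j\le\lambda_j/(1-\gamma)$ and $\lambda_j^{L_j}\le e^{-\Lambda_j}$. Also $\rho_k^{L_k}\le e^{-\Lambda_k}$ and $(1-\gamma)^{-L}\le2$. It follows that

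$$\delta_j\le2\exp\Big(-\sum_{i<j}\Lambda_i\Big)\qquad(1\le j\le k+1).$$

In particular $\delta_{k+1}T\le2R$. For $j\in I$ we have $\exp(\sum_{i<j}\Lambda_i)=\max\{1,N^jT/R^2\}$, so $N^j\delta_jT\le2R^2$. Proposition 4 now bounds the regret by

$$2kR+\frac{12\sqrt2\,k^3}{\gamma}R\le\big(2k+48\sqrt2\,k^5\ln N\big)R\le72k^5\ln(N)\,R.\qquad∎$$

**Proof of Theorem 5(b).** Take $\gamma=\frac12$, so that $\rho_j\le e^{-1/(2k)}$ for every $j$.

Suppose first that $B\ge8k\ln T$. Run box 1 alone, with $L=B$ and $H=T$. Then $\rho_1^{B/2}\le T^{-2}\le1/B$. The second part of Theorem 1 bounds the regret by $\rho_1^BT+16k\sqrt{NT/B}\le17k\sqrt{NT/B}$.

Otherwise $B\ge8k^2\ln N$. Since $B\le N$, this implies $k^2\le N$ and $\ln N\ge1$. Take $L_1=\lceil B/2\rceil$ and $L_j=\lceil2k\ln N\rceil$ for $2\le j\le k$. The boxes above level 1 use at most $3k^2\ln N\le\lfloor B/2\rfloor$ arms, and $\delta_{k+1}=0$.

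As $\rho_1^{L_1/2}\le N^{-k}\le1/L_1$, we may take $E_1\le23k\sqrt{NT/B}$. For $2\le j\le k$ we have $\delta_j\le N^{-2k}N^{-(j-2)}$, so $N^j\delta_j\le N^{-2}$. Consequently

$$\sum_{j\ge2}jE_j\le24k^3\sqrt T/N\le24k\sqrt{NT/B}.$$

Proposition 4 gives the result. ∎

## Appendix C. Section 4: Lower bounds

**Proof of Lemma 7.** Taking $i=u$ shows that $0\le\Phi(u,v)\le\phi(u+v)$, with equality on the right when $u=0$. Clearly $g_K(K)=1$.

*Adding an arm of $K$.* Fix $v$ and put $\alpha_i=\phi(v+i)/(k-i)$ for $0\le i<k$. This sequence is log-convex. If $i^*$ is a minimizer, the sequence is nonincreasing up to $i^*$ and nondecreasing afterwards.

Let $d(s)=\phi(s)-\phi(s+1)$. It is nonnegative and nonincreasing, because $\phi$ is nonincreasing and convex. We claim that for $0\le u<k$,

$$\Phi(u,v)-\Phi(u+1,v)=\max\Big\{d(u+v),\ \min_{0\le i<k}\frac{\phi(v+i)}{k-i}\Big\}.\tag{3}$$

We use the identity $d(v+i)=\alpha_i+(k-i-1)(\alpha_i-\alpha_{i+1})$, valid for $i\le k-2$.

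- If $u<i^*$, the left side of (3) is $d(u+v)$. The identity shows that this is at least $\alpha_u\ge\alpha_{i^*}$.
- If $u\ge i^*$, the left side is $\alpha_{i^*}$, and $d(u+v)\le d(v+i^*)\le\alpha_{i^*}$. The last step follows from the identity when $i^*\le k-2$, and from $d\le\phi$ when $i^*=k-1$.

This proves (3). Its right side is nonnegative and nonincreasing in both $u$ and $v$.

*Adding another arm.* The marginal value $\Phi(u,v)-\Phi(u,v+1)$ is nonnegative because $\phi$ is nonincreasing. It is nonincreasing in $u$, since this is the same inequality as (3) being nonincreasing in $v$.

To show that it is nonincreasing in $v$, we prove that $\Phi(u,\cdot)$ is log-convex for $u<k$. Let $i$ and $i'$ attain the minima defining $\Phi(u,v-1)$ and $\Phi(u,v+1)$. Let $i_1,i_2$ be the floor and ceiling of $(i+i')/2$. Then $v+i_1$ and $v+i_2$ are the floor and ceiling of the midpoint of $v-1+i$ and $v+1+i'$. Log-convexity of $\phi$ and of $i\mapsto1/(k-i)$ gives

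$$\frac{\phi(v+i_1)}{k-i_1}\cdot\frac{\phi(v+i_2)}{k-i_2}\le\frac{\phi(v-1+i)}{k-i}\cdot\frac{\phi(v+1+i')}{k-i'}.$$

Hence $\Phi(u,v)^2\le\Phi(u,v-1)\Phi(u,v+1)$, which implies convexity in $v$. All marginal values of $g_K$ are thus nonnegative and nonincreasing, so $g_K$ is a job.

*Hiding.* Let $u=|S\cap K|$ and $v=s-u$. If $1\le u\le j$ and $\phi(s)/\phi(s-1)\le\lambda_j\le\lambda_u$, then $\alpha_u\le\alpha_{u-1}$. Log-convexity gives $\alpha_0\ge\dots\ge\alpha_u$, so $\Phi(u,v)=\phi(s)$. ∎

**Adding noise.** Both parts of Theorem 6 use the same device. Given a job $g$ and independent standard normal variables $Z_t$, let

$$f_t(S)=\min\big\{1,\ e^{Z_t}(1+g(S))/2\big\}.$$

This is a nondecreasing concave function of $g(S)$ with values in $[0,1]$, so it is a job. The cap is inactive when $Z_t\le0$, and $\mathbb E[e^{Z_t}\mathbb 1[Z_t\le0]]=\sqrt e\,\Pr(Z_t\le-1)>\frac14$. So if a set $K$ with $|K|\le k$ maximizes $g$ over all sets, the expected regret is at least

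$$\frac18\,\mathbb E\sum_t\big(g(K)-g(S_t)\big).\tag{4}$$

We let the learner observe $Z_t+\ln(1+g(S_t))$, which determines its reward. Under two jobs $g$ and $g'$, the laws of this observation have KL divergence at most $\frac12(g(S_t)-g'(S_t))^2$. The jobs will be drawn from a fixed distribution, so it suffices to consider deterministic learners.

**Proof of Theorem 6(a).** *The profile.* For $\zeta\le\ln R$, let

$$F(\zeta)=\int_{e^\zeta}^Rc_{\lfloor\log_My\rfloor}\frac{dy}y.$$

This function is convex and nonincreasing. It is finite and continuous for $\zeta\ge\ln\min\{R,M\}$, and infinite below that point. Define

$$\ln y_s=\min\{\zeta\le\ln R:F(\zeta)\le s\},\qquad\phi(s)=y_s/R.$$

Then $\phi$ takes values in $(0,1]$ and is nonincreasing. It is log-convex because $\{(\zeta,s):F(\zeta)\le s\}$ is a convex set. The hypothesis $B<\mathcal B_M(R)$ gives $y_B\ge R^2/T$, that is,

$$T\phi(B)\ge R.\tag{5}$$

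Let $j_s$ be the least integer $j\ge0$ with $y_s\le M^{j+1}$. The integrand vanishes above $M^k$, so $y_s\le M^k$ and $j_s<k$. If $s\ge1$ and $j_s\ge1$, then $y_s>M^{j_s}$ and $F(\ln y_s)=s$. It follows that

$$1\le F(\ln y_s)-F(\ln y_{s-1})\le c_{j_s}\ln(y_{s-1}/y_s),$$

or equivalently $\phi(s)/\phi(s-1)\le\lambda_{j_s}$.

Let $K$ be a uniformly random $k$-set, let $g_K$ be the job of Lemma 7, and put $g_0(S)=1-\phi(|S|)$. For a fixed set $S$ of size $s\le B$, the values $g_K(S)$ and $g_0(S)$ differ by at most $\phi(s)$. They agree unless $|S\cap K|>j_s$. A union bound gives

$$\Pr(|S\cap K|>j)\le\binom k{j+1}\Big(\frac BN\Big)^{j+1}\le M^{-(j+1)}.\tag{6}$$

Therefore

$$\mathbb E_K\big(g_K(S)-g_0(S)\big)^2\le\phi(s)^2M^{-(j_s+1)}\le\frac{\phi(s)}R.\tag{7}$$

*Change of measure.* Let $W_t=\sum_{i\le t}\phi(|S_i|)$, and let $\tau$ be the first $t$ with $W_t\ge R/4$. By (5), $\tau\le T$. For $t\le\tau$ put $\omega_t=\min\{\phi(|S_t|),\,R/4-W_{t-1}\}$, so that $\sum_{t\le\tau}\omega_t=R/4$. Define

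$$X=\frac4R\sum_{t\le\tau}\omega_t\,\mathbb 1[S_t\cap K=\emptyset]\in[0,1].$$

This is a function of $K$ and the observations from rounds before $\tau$. Let $\mathbb P$ be their joint law when the observations come from $g_K$, and $\mathbb P_0$ the law when they come from $g_0$.

Under $\mathbb P_0$ the observations are independent of $K$. So (6) with $j=0$ gives $\mathbb E_0X\ge1-1/M\ge\frac12$.

The event $\{t<\tau\}$ is determined before observation $t$. The chain rule and (7) thus give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le\frac1{2R}\,\mathbb E_0\sum_{t<\tau}\phi(|S_t|)\le\frac18.$$

By Pinsker's inequality the total variation distance is at most $\frac14$, so $\mathbb EX\ge\frac14$.

Finally, $g_K(K)-g_K(S_t)$ is always nonnegative, and it equals $\phi(|S_t|)$ when $S_t\cap K=\emptyset$. By (4), the expected regret is at least $\frac18\cdot\frac R4\cdot\frac14=R/128$. ∎

**Proof of Theorem 6(b).** Take $k$ disjoint blocks of $n=\lfloor N/k\rfloor$ arms, so that $kn\ge N/2$. Independently, each block contributes nothing to $K$ with probability $\frac12$, and otherwise contributes one uniformly random arm. Use

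$$g(S)=\frac\varepsilon k|S\cap K|,\qquad\varepsilon=\min\Big\{1,\frac k4\sqrt{\frac N{BT}}\Big\}.$$

Let $T_a$ be the number of rounds in which arm $a$ is pulled. Write $\mathbb E_i^0$ for expectation given that block $i$ contributes nothing, and $\mathbb E_i^a$ given that it contributes $a$. Let $m_i$ be the average of $\mathbb E_i^0T_a$ over the arms $a$ in block $i$.

The KL divergence from the first conditional law of the observations to the second is at most $\frac{\varepsilon^2}{2k^2}\mathbb E_i^0T_a$. The inequalities of Pinsker and Jensen give

$$\frac1n\sum_{a\in\text{block }i}\mathbb E_i^aT_a\le m_i+\frac{\varepsilon T}{2k}\sqrt{m_i}.\tag{8}$$

Conditioning on an event of probability $\frac12$ at most doubles a nonnegative expectation. Hence $\sum_inm_i\le2BT$, and the average of the $m_i$ is at most $4BT/N\le T/4$. By concavity and the choice of $\varepsilon$, the average of (8) over $i$ is at most $T/2$. Therefore

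$$\mathbb E\sum_t\big(g(K)-g(S_t)\big)=\frac\varepsilon{2k}\sum_{i=1}^k\Big(T-\frac1n\sum_{a\in\text{block }i}\mathbb E_i^aT_a\Big)\ge\frac{\varepsilon T}4.$$

By (4), the expected regret is at least $\varepsilon T/32$, which proves the claim. ∎

**Proof of Corollary 8.** For the lower bound, let $M=N/(kB)$ and $Q=(kB)^k$. If $y<N^{j+1}$ with $0\le j<k$, then $y/Q<M^{j+1}$. Hence $c_{\lfloor\log_M(y/Q)\rfloor}\ge c_{\lfloor\log_Ny\rfloor}$ for all $y>0$. For $0<R<R_B$ it follows that

$$\mathcal B_M(R/Q)\ge\int_{R^2/(TQ)}^{R/Q}c_{\lfloor\log_My\rfloor}\frac{dy}y\ge\mathcal B_N(R)>B.$$

Apply Theorem 6(a) and let $R$ increase to $R_B$.

For the upper bound, put $R=e^{k^2}R_B$. If $R\ge T$, the bound is trivial. If $R^2/T\ge N^k$, then **AS**$(k,1,\frac12,T)$ uses at most $k$ arms and has regret at most $24k\sqrt{N^kT}\le24kR$.

In the remaining case, $\mathcal B_N(y)$ is piecewise linear in $\ln y$ on $[R_B,R]$, with slope

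$$c_{\lfloor\log_Ny\rfloor}-2c_{\lfloor\log_N(y^2/T)\rfloor}\le-c_{\lfloor\log_N(y^2/T)\rfloor}\le-1.$$

Thus $\mathcal B_N(R)\le B-k^2$, and Theorem 5(a) applies. ∎

**Proof of Corollary 9.** The first claim is trivial for $T=N$. For $T>N$ it follows from Theorem 5(a) and $\mathcal B_N(\sqrt{NT})\le b_k\ln N$.

For the converse, $M=N/(kB)$ satisfies $\ln M=(1-o(1))\ln N$. Take $R=N^{\varepsilon/4}\sqrt{NT}$, so that $M^k\le R<T$ and $R^2/T=N^{1+\varepsilon/2}$. Since $c_1\le b_k$,

$$\mathcal B_M(R)\ge b_k\ln M-c_1\ln\frac{N^{1+\varepsilon/2}}M\ge\Big(1-\frac\varepsilon2-o(1)\Big)b_k\ln N>B$$

for large $N$. Theorem 6(a) completes the proof. ∎

## Appendix D. Section 5: Connections to semi-bandit feedback

**Proof of Proposition 10(a).** For $j=k,k-1,\dots,1$ in this order, create $n_j=\lceil(k/j)\ln(2N)\rceil$ stages of level $j$. Each runs Guan's algorithm on the $N^j$ tuples in $\mathcal A^j$. The reward of a tuple $A$ is $f_t(U_t\cup A)$, where $U_t$ is the union of all tuples chosen by earlier stages.

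The learner pulls the union of all chosen tuples, so every required reward is observed. It uses at most $\sum_j2jn_j\le2k^2\ln(2N)+k(k+1)$ arms.

Given the randomness of the earlier stages, each stage faces a fixed reward array. Let $K$ be an optimal $k$-set and $A$ a uniformly random $j$-subset of $K$. By submodularity, the expected marginal values along a random ordering of $K$ are nonincreasing. Hence

$$\mathbb E_Af_t(U_t\cup A)\ge\frac jkf_t(K)+\Big(1-\frac jk\Big)f_t(U_t).$$

The union of two tuples is worth at least as much as the better of them. So if $\Gamma=\mathbb E\sum_t(f_t(K)-f_t(U_t))$ before a stage of level $j$, the same quantity after it is at most $(1-j/k)\Gamma+32N^j$.

Let $\Gamma_j$ be this quantity at the end of level $j$. Then $\Gamma_k\le32N^k$, and for $j<k$,

$$\Gamma_j\le\frac{\max\{\Gamma_{j+1},0\}}{2N}+32kN^j.$$

The expected regret is therefore $\Gamma_1\le\sum_{j=1}^k32kN^j(2N)^{-(j-1)}\le64kN$. ∎

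**Proof of Proposition 10(b).** This is the hiding argument of Nemhauser and Wolsey [1978]. Apply Lemma 7 with $\phi(s)=\lambda_j^s$ and a uniformly random $K$, and let $f_t=g_K$ for all $t$.

Run a deterministic learner against $g_0(S)=1-\phi(|S|)$ for $T_0=\min\{T,\lfloor M^{j+1}/2\rfloor\}$ rounds. By (6), with probability at least $\frac12$ every set it pulls meets $K$ in at most $j$ arms. On that event $g_K$ and $g_0$ agree on all subsets of the pulled sets, so the learner makes the same choices against $g_K$. Each of these $T_0$ rounds then costs at least $\lambda_j^B$, and no round has negative regret. ∎
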